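# Spliced probing: Multi-channel trace estimation at the cost of a single trace

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight gradient of a convolutional layer is a matrix of block traces. XConv saves memory by estimating all of these traces from shared random probes, at the price of crosstalk that grows with the number of channels. We ask whether this growth is inherent in the problem or comes from probing on one side only. In the spectral norm, it comes from one-sidedness. We introduce *spliced probing*, which forms the usual estimate from each side, orders the channel directions by energy, and keeps one triangle of each estimate.

For a matrix $A$ with $C$ channels, every one-sided method needs $\Omega(C/\varepsilon^2)$ probes to reach error $\varepsilon\|A\|_F$. An unbiased splice needs $O(1/\varepsilon^2+\sqrt C/\varepsilon)$, which is optimal among unbiased estimators, and a biased splice needs $O(\log^3(2C)/\varepsilon^2)$. An adaptive version reaches error $\varepsilon\|A\|_*$ with $O(1/\varepsilon)$ matrix–vector products for any number of channels. Thus an entire partial trace costs the same, up to a constant, as a single trace does with Hutch++. This last estimator is optimal in all Schatten norms simultaneously.

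## 1 Introduction

Backpropagation through a convolutional layer requires the layer's input, and keeping these inputs accounts for much of the memory used in training. Thatipelli et al. (2021) observed that each weight gradient is a trace, so Hutchinson's (1989) estimator applies. Their method, XConv, keeps only $r$ random projections of each input. For a single channel and an arbitrary square matrix $A$, its error is of order $\|A\|_F/\sqrt r$.

With several channels, $A$ is a block matrix and the gradient is the $C_{\rm out}\times C_{\rm in}$ matrix $G$ of the traces of its blocks. XConv probes all blocks together, so each entry picks up noise from the other input channels. Its authors call this crosstalk, design sparse probes to reduce it, and report their largest gradient errors on very wide layers. In quantum physics $G$ is called a partial trace, and the general-purpose estimators used there spend one matrix–vector product per channel on every sample (Chen & Cheng, 2022; Chen et al., 2023).

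For a single trace it does not matter whether one probes $A$ or $A^\top$, since $z^\top Az=z^\top A^\top z$. For the multi-channel estimator of XConv the two choices give different matrices with different noise. This suggests our question: *if both sides may be probed, must the cost still grow with the number of channels?*

**Practical implications.** We measure the error mainly in the spectral norm. This norm bounds the error for all combinations of input and output channels at once, and it controls how much a weight update can change the output of a layer (Yang et al., 2023). In a network, the second side can be probed with one more forward pass and no stored convolution inputs. For a symmetric matrix, such as a density matrix, it needs no additional access.

**Contributions.** Let $C=\min(C_{\rm in},C_{\rm out})$.

- We show that no choice of one-sided probes or decoder improves the worst-case spectral error of XConv by more than a constant.
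- We introduce spliced probing. Its unbiased version has the optimal error $(r^{-1/2}+\sqrt C/r)\|A\|_F$. Its biased version matches the single-channel error up to a factor $\log^{3/2}(2C)$, even with one probe per side.
- We determine the optimal error of $q$ adaptive products in each Schatten $p$-norm. It is $\min(q,C)^{1/p}\|A\|_*/q$, up to absolute constants.

**Outline.** Section 2 explains the idea and Section 3 states the results. Section 4 applies them to backpropagation, and Section 5 compares probing costs. All proofs are in the appendix.

## 2 Overview of spliced probing

This section is informal. When $A$ is probed from the right, every column of the error has roughly the same covariance $\Sigma/r$. The matrix $\Sigma$ describes how the energy $\operatorname{tr}\Sigma=\|A\|_F^2$ is spread over the output channels. In its eigenbasis, with eigenvalues $s_1\ge s_2\ge\cdots$, entry $(i,j)$ has variance about $s_i/r$. Each column has total variance about $\|A\|_F^2/r$, as for a single trace. The first row, however, has total variance $C_{\rm in}s_1/r$.

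Suppose we keep only the entries with $j\le i$. Row $i$ then has total variance $is_i/r\le\|A\|_F^2/r$, so the width disappears from both rows and columns. Probing from the left produces the transposed noise pattern, and its accurate triangle is the one we discarded.

Two difficulties remain. The entries of the error are dependent quadratic forms, and $\Sigma$ cannot be estimated accurately when there are fewer probes than channels.

## 3 Theory

Let $A\in\mathbb R^{C_{\rm out}N\times C_{\rm in}N}$ have $N\times N$ blocks $A^{m,n}$, and define $G=G(A)$ by $G_{mn}=\operatorname{tr}A^{m,n}$. For a vector $x$ made of channels of length $N$, let $[x]$ be the matrix whose rows are those channels. Then

$$G(xy^\top)=[x][y]^\top,\qquad G\big((U^\top\otimes I)A(V\otimes I)\big)=U^\top G(A)V,\qquad \|G(A)\|_*\le\|A\|_*. \tag{1}$$

The inequality follows by applying the first identity to the singular value decomposition of $A$.

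We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{(p)}$ for the spectral, Frobenius, nuclear and Schatten $p$-norms. We set $\operatorname{rms}\xi=(\mathbb E\xi^2)^{1/2}$, and $c$ denotes a positive absolute constant that may change between occurrences. A *product* is one evaluation of $Ax$ or $A^\top x$.

**One-sided case.** For independent standard Gaussian vectors $z_1,\dots,z_r$, define

$$G_R=\frac1r\sum_{j=1}^r[Az_j][z_j]^\top,\qquad S_R=\frac1r\sum_{j=1}^r[Az_j][Az_j]^\top. \tag{2}$$

The matrix $G_R$ is the unbiased multi-channel estimator of XConv with dense probes.

**Proposition 1.** *We have $\operatorname{rms}\|G_R-G\|_2\le c\sqrt{C_{\rm in}/r}\,\|A\|_F$. Conversely, suppose a randomized, adaptive algorithm uses $q\le NC_{\rm in}/2$ products with $A$ and none with $A^\top$. If it guarantees $\operatorname{rms}\|\widehat G-G\|_2\le\varepsilon\|A\|_F$ for all $A$, then*
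$$\varepsilon^2\ge\min\{1/2,\ C_{\rm in}/(8q)\}.$$

**Two-sided case.** With further independent standard Gaussian probes $z_1',\dots,z_r'$, define

$$G_L=\frac1r\sum_{j=1}^r[z_j'][A^\top z_j']^\top,\qquad S_L=\frac1r\sum_{j=1}^r[A^\top z_j'][A^\top z_j']^\top. \tag{3}$$

Order the eigenvectors of $S_R$ by decreasing eigenvalue, breaking ties by a fixed rule. Put $J=\lfloor\log_2C\rfloor+1$. For $0\le a<J$, let $P_a$ be the orthogonal projector onto the eigenvectors with indices $2^a\le i<2^{a+1}$. Let $P_J$ project onto all remaining eigenvectors. Define $Q_0,\dots,Q_J$ in the same way from $S_L$. The *splice* is

$$\widehat G=\sum_{a\ge b}P_aG_RQ_b+\sum_{a<b}P_aG_LQ_b. \tag{4}$$

In the *piloted splice*, $S_R$ and $S_L$ are computed from a separate set of $r$ probes per side, independent of those used for $G_R$ and $G_L$.

**Theorem 1.** *The piloted splice uses $4r$ nonadaptive products, is unbiased, and satisfies*
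$$\operatorname{rms}\|\widehat G-G\|_2\le c\left(\frac1{\sqrt r}+\frac{\sqrt C}{r}\right)\|A\|_F.$$

The bound has two regimes. For $r\ge C$, the whole matrix is estimated as accurately as one trace. For $r<C$, a dependence on the width remains. Reusing the same probes for the bases and the estimates introduces a bias but nearly removes this dependence.

**Theorem 2.** *For every $r\ge1$, the splice without pilots uses $2r$ nonadaptive products and satisfies*
$$\operatorname{rms}\|\widehat G-G\|_2\le c\,\frac{\log^{3/2}(2C)}{\sqrt r}\,\|A\|_F.$$

**Adaptive case.** Hutch++ (Meyer et al., 2021) estimates one trace with error $O(\|A\|_*/r)$ by treating a low-rank part exactly. To obtain this rate for all of $G$, we also compress the channels, so that Theorem 1 is only applied when one side has at most $r$ of them. Below, $\Omega_0$ and $\Omega$ have $r$ columns and independent $\mathcal N(0,1/r)$ entries. Each step uses fresh randomness.

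1. Let $\Pi$ project onto the range of $A\Omega_0$. Compute $\Pi A$ in factored form, and set $A'=(I-\Pi)A$.
2. Apply the piloted splice to $A'(\Omega\otimes I)$. Call the result $F$, and let $U$ be an orthonormal basis for its range.
3. Apply the piloted splice to $(U^\top\otimes I)A'$, obtaining $F'$. Return $\widehat G=G(\Pi A)+UF'$.

**Theorem 3.** *This procedure uses at most $10r$ products. For every $1\le p\le\infty$,*
$$\operatorname{rms}\|\widehat G-G\|_{(p)}\le c\,\frac{\min(r,C)^{1/p}}{r}\,\|A\|_*.$$
*In particular, $O(1/\varepsilon)$ products give spectral error $\varepsilon\|A\|_*$ for all $C_{\rm in}$, $C_{\rm out}$ and $N$.*

The next result shows that Theorems 1 and 3 are optimal, and that Theorem 2 is optimal up to its logarithmic factor.

**Theorem 4.** *Let $N\ge2q$, and consider a randomized, adaptive algorithm that uses at most $q\ge1$ products.*

*(a) If $\operatorname{rms}\|\widehat G-G\|_2\le\varepsilon\|A\|_F$ for all $A$, then $\varepsilon\ge1/(2\sqrt q)$.*

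*(b) If in addition $\mathbb E\widehat G=G$ for all $A$, then $\varepsilon\ge c\,(1/\sqrt q+\sqrt C/q)$.*

*(c) If $\operatorname{rms}\|\widehat G-G\|_{(p)}\le\varepsilon\|A\|_*$ for all $A$, then $\varepsilon\ge c\,\min(q,C)^{1/p}/q$.*

## 4 Stochastic backpropagation with spliced probing

### 4.1 A three-pass algorithm

Write a convolutional layer with $n_w$ taps as $Y=\sum_{i=1}^{n_w}(W_i\otimes T_i)X$. Here $T_i$ is a circular shift and $X\in\mathbb R^{C_{\rm in}N\times B}$ holds a batch of $B$ inputs. If $\delta Y$ is the backpropagated residual, the weight gradients are

$$\delta W_i=G(A_i),\qquad A_i=(I\otimes T_i^\top)\,\delta YX^\top.$$

A right product needs a projection of $X$ and all of $\delta Y$, so it can be completed in the backward pass. A left product needs a projection of $\delta Y$ and all of $X$, so it can be completed in a second forward pass.

For tap $i$ we use the left probes $(I\otimes T_i^\top)z_j'$. These are again standard Gaussian, and $A_i^\top$ maps them to $X\delta Y^\top z_j'$. Consequently all taps share the same stored projections and the same $S_R$ and $S_L$.

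> **Algorithm 1.** Spliced gradient of a convolutional layer. The Gaussian matrices $Z$ and $Z'$ have $2r$ columns each and are regenerated from seeds.
>
> **Forward pass:**
> 1. Compute $Y$ and store $\overline X=Z^\top X$.
>
> **Backward pass:**
> 1. Propagate the residual to the previous layer exactly.
> 2. Form $\delta Y\overline X^\top$. Use its first $r$ columns for $S_R$ and its last $r$ columns for each tap's $G_R$.
> 3. Replace $\overline X$ by $\overline{\delta Y}=Z'^\top\delta Y$.
>
> **Second forward pass** (same weights, batch and dropout masks):
> 1. Recompute $X$ and form $X\overline{\delta Y}^\top$. Use its first $r$ columns for $S_L$ and its last $r$ columns for each tap's $G_L$.
> 2. Return the splice (4) for each tap.

Neither $X$ nor $\delta Y$ depends on the probes, so Theorem 1 applies to every tap.

**Corollary 1.** *Algorithm 1 is unbiased. For $0<\varepsilon\le1$, taking $r=O(1/\varepsilon^2+\sqrt C/\varepsilon)$ gives, for every $i$,*
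$$\operatorname{rms}\|\widehat{\delta W_i}-\delta W_i\|_2\le\varepsilon\|\delta YX^\top\|_F.$$

The lower bound in Proposition 1 holds for actual layers with a large enough batch, even when the decoder sees all of $\delta Y$ (Appendix A.5). Thus the improvement cannot be obtained by redesigning the probes of a single forward pass.

### 4.2 Practical guidance

Between passes, each layer keeps $2rB$ projected values. It also keeps $S_R$ and one gradient buffer, whose sizes do not depend on $N$ or $B$. The extra work is a forward pass, the additional probing, and two eigendecompositions in channel space per layer.

The gain depends on the channel spectrum. Let $\rho=\operatorname{tr}\Sigma/\|\Sigma\|_2$, where $\Sigma=\mathbb ES_R$. For $r\ge C_{\rm in}$, Lemma 3 bounds the one-sided error by $c\sqrt{(1+C_{\rm in}/\rho)/r}\,\|A\|_F$. Splicing is therefore intended for wide layers whose residual energy lies in comparatively few channel directions.

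## 5 Comparison of probing strategies

The comparison here is analytical, and we report no training experiments. The table lists the number of products needed for a given root-mean-square spectral error, up to constants, for small $\varepsilon$ and large $N$.

| Target error | From earlier methods | This paper | Lower bound |
|---|---|---|---|
| $\varepsilon\lVert A\rVert_F$, one-sided | $C_{\rm in}/\varepsilon^2$ | — | $C_{\rm in}/\varepsilon^2$ |
| $\varepsilon\lVert A\rVert_F$, unbiased | $C/\varepsilon^2$ | $1/\varepsilon^2+\sqrt C/\varepsilon$ | $1/\varepsilon^2+\sqrt C/\varepsilon$ |
| $\varepsilon\lVert A\rVert_F$ | $C/\varepsilon^2$ | $\log^3(2C)/\varepsilon^2$ | $1/\varepsilon^2$ |
| $\varepsilon\lVert A\rVert_*$ | $\sqrt C/\varepsilon$ | $1/\varepsilon$ | $1/\varepsilon$ |

In the last three rows we allow XConv to probe whichever side has fewer channels. In the last row we also combine it with the deflation of Hutch++.

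## 6 Related work

The estimator $G_R$ and its use in backpropagation are due to Thatipelli et al. (2021). Their bounds are entrywise and build on Cortinovis & Kressner (2022). Other unbiased activation compressors include those of Oktay et al. (2021) and Li et al. (2026). Our lower bounds count products with $A$, so they do not cover arbitrary encodings of the activations.

The closest work on partial traces is that of Chen & Cheng (2022), who average $(I\otimes v)^\top A(I\otimes v)$ over random vectors $v$. Chen et al. (2023) add deflation. With $k$ deflated directions and $m$ samples, their method uses $k+mC$ products, and its total variance is at most $2/m$ times the squared Frobenius norm of the remainder. Balancing $k$ and $m$ gives $O(C+\sqrt C/\varepsilon)$ products for error $\varepsilon\|A\|_*$.

Separations between one-sided and two-sided access are known for other problems (Amsel et al., 2025; Halikias et al., 2026). The instance behind Proposition 1 extends the single-row example of Amsel et al.

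Our proofs borrow the range finder of Halko et al. (2011), the deflation of Meyer et al. (2021), and the variational method of Catoni & Giulini (2017), Oliveira (2016) and Zhivotovskiy (2021). Inequality (7) is a covariance bound of the type proved in the last two papers. Sorting rows and columns by variance is familiar from Latała et al. (2018). The conditioning in our lower bounds follows the approach of Simchowitz et al. (2018) and Braverman et al. (2020).

## 7 Conclusion and future work

Probing from both sides removes most or all of the width dependence from the spectral error of multi-channel trace estimation. We found the optimal rate for unbiased estimation relative to the Frobenius norm, and the optimal rate in every Schatten norm relative to the nuclear norm. We do not know whether the logarithmic factor in Theorem 2 is necessary. Whether the smaller gradient error repays the second forward pass in practice also remains to be tested.

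## A Appendix

### A.1 Preparation lemmas

In Sections A.1–A.3 we normalize $\|A\|_F=1$. Write $S=S_R$, $\Sigma=\mathbb ES$, $E_R=G_R-G$ and $E_L=G_L-G$. For $u\in\mathbb R^{C_{\rm out}}$, put $M_u=(u^\top\otimes I_N)A$. Then $M_uz=[Az]^\top u$, so

$$u^\top Su=\frac1r\sum_j\|M_uz_j\|^2,\qquad u^\top\Sigma u=\|M_u\|_F^2,\qquad\operatorname{tr}\Sigma=1.$$

For any $M$ with $\|M\|_F=1$, the variable $V=\frac1r\sum_j\|Mz_j\|^2$ is a convex combination of $\chi_r^2/r$ variables. Jensen's inequality, applied to $x^2$, $x^r$ and $e^{rx/4}$, gives

$$\mathbb EV^2\le3,\qquad\mathbb EV^r\le3^r,\qquad\mathbb P(V>2)\le(2/e)^{r/2}. \tag{5}$$

In particular, these bounds hold for $V=\operatorname{tr}S$. We say that a random variable $\tau\ge0$ has an *exponential tail* if $\mathbb P(\tau>x)\le e^{-x}$ for all $x\ge0$.

The first lemma is the Gaussian case of the variational method.

**Lemma 1.** *Let $f$ be a random continuous function of at most quadratic growth, with $\mathbb Ee^{f(u)}\le1$ for every $u$. Let $\xi\sim\mathcal N(0,I/\beta)$ be independent of $f$. There is a variable $\tau$ with an exponential tail such that*
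$$\mathbb E_\xi f(u+\xi)\le\beta/2+\tau\qquad\text{for all }\|u\|\le1.$$

*Proof.* Changing measure from $\xi$ to $u+\xi$ and applying Jensen's inequality gives
$$\log\mathbb E_\xi e^{f(\xi)}\ge\mathbb E_\xi f(u+\xi)-\beta\|u\|^2/2.$$
Let $\tau$ be the positive part of the left side. Since $\mathbb E\,\mathbb E_\xi e^{f(\xi)}\le1$, Markov's inequality gives the tail bound. ∎

The next lemma uses the observed quantity $u^\top Su$ to control all singular values of $M_u$.

**Lemma 2.** *Let $\phi_t(u)=\log\det(I+tM_uM_u^\top)$. For each $t>0$ there is a variable $\tau_t$ with an exponential tail such that, for all $\|u\|\le1$,*
$$\phi_t(u)\le2t\,u^\top Su+2\sqrt{t/r}\,(1+\operatorname{tr}S)+4\tau_t/r. \tag{6}$$
*Moreover, with probability at least $1-2e^{-r/20}$,*
$$\Sigma\preceq10S+\frac{900\|A\|_F^2}{r}I. \tag{7}$$
*By scaling, (7) also holds without the normalization.*

*Proof.* The function $f(u)=\frac r2(\phi_t(u)-t\,u^\top Su)$ satisfies $\mathbb Ee^{f(u)}=1$. Lemma 1 with $\beta=\sqrt{tr}$ gives
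$$\mathbb E_\xi\phi_t(u+\xi)\le t\,u^\top Su+\sqrt{t/r}\,(1+\operatorname{tr}S)+2\tau_t/r.$$
By linearity of $u\mapsto M_u$,
$$M_uM_u^\top\preceq M_{u+\xi}M_{u+\xi}^\top+M_{u-\xi}M_{u-\xi}^\top.$$
Also, $\det(I+D+D')\le\det(I+D)\det(I+D')$ for $D,D'\succeq0$. Hence $\phi_t(u)\le2\,\mathbb E_\xi\phi_t(u+\xi)$, which proves (6).

For (7), take $t=r/900$ and work on the event $\{\operatorname{tr}S\le2,\ \tau_t\le r/20\}$. By (5), it has the stated probability. If $\|u\|\le1$ and $t\,u^\top\Sigma u=1$, then $\det(I+D)\ge1+\operatorname{tr}D$ and (6) give
$$\log2\le\phi_t(u)\le2t\,u^\top Su+0.4.$$
Thus $u^\top\Sigma u\le10\,u^\top Su$. Every unit vector either can be scaled down to such a $u$ or satisfies $u^\top\Sigma u<1/t$. ∎

**Lemma 3.** *Let $P$ and $Q$ be deterministic orthogonal projectors with $\operatorname{rank}Q\le k$, where $k\ge1$. Then*
$$\mathbb E\|PE_RQ\|_2^2\le\frac cr\left[\Big(1+\frac kr\Big)\operatorname{tr}(P\Sigma)+k\|P\Sigma P\|_2\right].$$

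*Proof.* Let $\Psi(x,y)=\frac1r\sum_jP[Ax_j][y_j]^\top Q$, where $x$ and $y$ are independent families of standard Gaussian probes. The families $z=(x+y)/\sqrt2$ and $\tilde z=(x-y)/\sqrt2$ are also independent and standard Gaussian, and
$$\Psi(z,z)-\Psi(\tilde z,\tilde z)=\Psi(x,y)+\Psi(y,x).$$
By Jensen's inequality, $\mathbb E\|PE_RQ\|_2^2\le4\,\mathbb E\|\Psi(x,y)\|_2^2$.

Put $H=r^{-1/2}P([Ax_1],\dots,[Ax_r])$, so that $HH^\top$ has the law of $PSP$. Given $x$, the norm $\|\Psi(x,y)\|_2$ has the law of $r^{-1/2}\|H\Gamma\|_2$, where $\Gamma$ is standard Gaussian with $\operatorname{rank}Q$ columns. The Chevet–Gordon inequality (Halko et al., 2011, Proposition 10.1) gives
$$\mathbb E_\Gamma\|H\Gamma\|_2\le\|H\|_F+\sqrt k\,\|H\|_2.$$
The Gaussian Poincaré inequality bounds the variance of $\|H\Gamma\|_2$ by $\|H\|_2^2$. Therefore
$$\mathbb E\|PE_RQ\|_2^2\le\frac cr\big[\operatorname{tr}(P\Sigma)+k\,\mathbb E\|PSP\|_2\big].$$

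To bound the last term, let $g$ be an independent standard Gaussian vector. We have $g^\top PSPg\ge\|PSP\|_2\gamma^2$, where $\gamma$ is the component of $g$ along a top eigenvector. Given $S$, this component is standard normal, so $\mathbb E\gamma^{2r}\ge(r/e)^r$. Thus
$$(r/e)^r\,\mathbb E\|PSP\|_2^r\le\mathbb E(g^\top PSPg)^r\le3^r\,\mathbb E(g^\top P\Sigma Pg)^r\le c^r\big(\operatorname{tr}(P\Sigma)+r\|P\Sigma P\|_2\big)^r.$$
The second inequality is (5), conditional on $g$. The third is Gaussian concentration for $\|(P\Sigma P)^{1/2}g\|$. Taking $r$-th roots gives $\mathbb E\|PSP\|_2\le c\,(\|P\Sigma P\|_2+\operatorname{tr}(P\Sigma)/r)$. ∎

### A.2 Unbiased result: Proof of Theorem 1

Write $Q_{\le a}=\sum_{b\le a}Q_b$ and $P_{<b}=\sum_{a<b}P_a$. From (4),
$$\widehat G-G=\sum_aP_aE_RQ_{\le a}+\sum_bP_{<b}E_LQ_b.$$
Given the pilot probes, the right side has mean zero, which proves unbiasedness. The $P_a$ are mutually orthogonal, as are the $Q_b$, so
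$$\|\widehat G-G\|_2^2\le2\sum_a\|P_aE_RQ_{\le a}\|_2^2+2\sum_b\|P_{<b}E_LQ_b\|_2^2. \tag{8}$$

Since $C<2^J\le2C$, at least one of $P_J$ and $Q_J$ vanishes. Hence $\operatorname{rank}Q_{\le a}\le2^{a+1}$ whenever $P_a\ne0$. Likewise, $\operatorname{rank}P_{<b}\le2^b$. It is enough to bound the first sum, because the same argument for $A^\top$ bounds the second.

Let $\widetilde S$ be the pilot copy of $S$, with eigenvalues $s_1\ge s_2\ge\cdots$ extended by zeros. Monotonicity gives $\sum_a2^as_{2^a}\le2\operatorname{tr}\widetilde S$.

Let $\theta=900/r$ when (7) holds for $\widetilde S$, and let $\theta=1$ otherwise. Then $\mathbb E\theta\le c/r$, and in both cases $\Sigma\preceq10\widetilde S+\theta I$. In particular, $\|P_a\Sigma P_a\|_2\le10s_{2^a}+\theta$.

Apply Lemma 3 with $k=2^{a+1}\le4C$, conditional on the pilots. The conditional expectation of the first sum in (8) is at most
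$$\frac cr\Big[1+\frac{4C}r+\sum_{a=0}^J2^{a+1}(10s_{2^a}+\theta)\Big]\le\frac cr\Big[1+\frac{4C}r+40\operatorname{tr}\widetilde S+8C\theta\Big].$$
Averaging over the pilots gives $c\,(1/r+C/r^2)$. ∎

### A.3 Reusing the probes: Proof of Theorem 2

Without pilots, $P_a$ depends on $E_R$, so we need a bound that holds for all output directions at once. For a matrix $K$ with singular values $\sigma_i$, let $h(K)=\sum_i\min(\sigma_i,\sigma_i^2)$. Weyl's inequality $\sigma_{2i-1}(K+K')\le\sigma_i(K)+\sigma_i(K')$ implies
$$h(K+K')\le8h(K)+8h(K')\le8h(K)+8\|K'\|_F^2. \tag{9}$$

**Lemma 4.** *For a square matrix $K$ and a standard Gaussian vector $z$,*
$$\mathbb E\exp\big(z^\top Kz-\operatorname{tr}K-2\|Kz\|^2\big)\le e^{24h(K)}.$$

*Proof.* Let $\Pi$ project onto the left singular vectors with $\sigma_i>1/8$. Put $K_1=\Pi K$, $K_2=K-K_1$ and $h=h(K)$. Then
$$\operatorname{rank}\Pi\le64h,\qquad|\operatorname{tr}K_1|\le8h,\qquad\|K_2\|_F^2\le h,\qquad\|K_2\|_2\le1/8.$$
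For the first part, $z^\top K_1z-2\|Kz\|^2\le\|\Pi z\|^2/8$, and $\mathbb Ee^{\|\Pi z\|^2/4}\le2^{32h}$.

For the second part, diagonalize $(K_2+K_2^\top)/2$ and use $-x-\log(1-x)\le x^2$ for $|x|\le1/2$. This gives $\mathbb Ee^{2(z^\top K_2z-\operatorname{tr}K_2)}\le e^{8h}$. By Cauchy–Schwarz, the expectation in the lemma is at most $e^{8h}\,2^{16h}\,e^{4h}\le e^{24h}$. ∎

**Lemma 5.** *Let $k=2^\ell$ for an integer $\ell\ge1$, and let $Q$ be a deterministic orthogonal projector of rank at most $k$. There is a variable $\zeta$ with $\operatorname{rms}\zeta\le c\ell$ such that*
$$\sqrt r\,\|u^\top E_RQ\|\le ck\,u^\top Su+\zeta\qquad\text{for all }\|u\|\le1.$$

*Proof.* Put $\lambda=k/\sqrt r$. We first bound $h(\lambda M_u)$. For $0\le x\le2^\ell$,
$$\min(x,x^2)\le3\sum_{i=0}^\ell2^i\log(1+4^{-i}x^2).$$
Indeed, the term $i=0$ suffices if $x\le1$, and the term $i=\lfloor\log_2x\rfloor$ suffices otherwise.

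For $\|u\|\le1$, the singular values of $\lambda M_u$ are at most $2^\ell$. Hence $h(\lambda M_u)\le3\sum_{i=0}^\ell2^i\phi_{t_i}(u)$ with $t_i=4^{-i}\lambda^2$. Applying (6) to each term gives
$$\frac rk\,h(\lambda M_u)\le c\Big[k\,u^\top Su+\ell(1+\operatorname{tr}S)+\sum_{i=0}^\ell2^{i-\ell}\tau_{t_i}\Big]. \tag{10}$$

Now fix a unit vector $v\in\mathbb R^{C_{\rm in}}$. The square matrix $K=\lambda(v\otimes I)M_u$ satisfies
$$z^\top Kz=\lambda u^\top[Az][z]^\top v,\qquad\|Kz\|=\lambda\|M_uz\|,\qquad h(K)=h(\lambda M_u).$$
Applying Lemma 4 to each of the $r$ probes shows that
$$f_v(u)=r\big[\lambda u^\top E_Rv-2\lambda^2u^\top Su-24h(\lambda M_u)\big]$$
satisfies $\mathbb Ee^{f_v(u)}\le1$ for every $u$.

Use Lemma 1 with $\beta=k$, and call its tail variable $\tau'_v$. Since $\mathbb E_\xi\|M_\xi\|_F^2=1/k$, inequality (9) gives
$$\mathbb E_\xi h(\lambda M_{u+\xi})\le8h(\lambda M_u)+8\lambda^2/k.$$
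Dividing the conclusion of Lemma 1 by $k$, we obtain for all $\|u\|\le1$
$$\sqrt r\,u^\top E_Rv\le2k\,u^\top Su+2\operatorname{tr}S+192\,\frac rk\,h(\lambda M_u)+193+\frac{\tau'_v}k. \tag{11}$$

Finally, take a $1/2$-net of the unit sphere in the range of $Q$, with at most $5^k$ points. Then $\|u^\top E_RQ\|\le2\max_vu^\top E_Rv$, where $v$ ranges over the net. A union bound gives $\operatorname{rms}\max_v\tau'_v\le ck$. Substitute (10) into (11), and collect all terms other than the multiple of $k\,u^\top Su$ into $\zeta$. By (5) and Minkowski's inequality, $\operatorname{rms}\zeta\le c\ell$. ∎

*Proof of Theorem 2.* Inequality (8) and the rank bounds following it still hold. Condition on the left probes, which fixes every $Q_b$.

For each $a$ with $P_a\ne0$, apply Lemma 5 with $Q=Q_{\le a}$ and $k=2^{a+1}$. For a unit vector $u$ in the range of $P_a$, the value $u^\top Su$ is at most the $2^a$-th eigenvalue of $S$. Thus $k\,u^\top Su\le2\operatorname{tr}S$, and
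$$\mathbb E\|P_aE_RQ_{\le a}\|_2^2\le c(a+1)^2/r.$$
Summing over $0\le a\le J$ gives $c\log^3(2C)/r$. The second sum in (8) is bounded in the same way, conditional on the right probes. ∎

### A.4 Adaptive result: Proof of Theorem 3

We use the following form of the randomized range finder.

**Lemma 6.** *Let $M$ be a fixed matrix, and let $\Omega$ have $r$ columns and independent $\mathcal N(0,1/r)$ entries. There is a variable $\vartheta\ge0$ with $\operatorname{rms}\vartheta\le c\|M\|_*/r$ such that, for all orthogonal projectors $P$,*
$$\|PM\|_2\le5\|PM\Omega\|_2+\vartheta.$$

*Proof.* Assume $M\ne0$. Put $\mu=900\|M\|_*/r$ and $\Lambda=(MM^\top+\mu^2I)^{-1/2}$. Then
$$\|\Lambda M\|_F^2=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\mu^2}\le\frac{\|M\|_*}{2\mu}=\frac r{1800}.$$
Apply (7) to $\Lambda M$ with $N=1$, and conjugate by $\Lambda^{-1}$. With probability at least $1-2e^{-r/20}$,
$$MM^\top\preceq10M\Omega\Omega^\top M^\top+\tfrac12(MM^\top+\mu^2I).$$
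Equivalently, $MM^\top\preceq20M\Omega\Omega^\top M^\top+\mu^2I$. Take $\vartheta=\mu$ on this event and $\vartheta=\|M\|_*$ otherwise. ∎

*Proof of Theorem 3.* Step 1 uses at most $2r$ products. Steps 2 and 3 use at most $4r$ each, since a product with either compressed matrix or its transpose costs one product with $A$ or $A^\top$.

Normalize $\|A\|_*=1$, so that $\|A'\|_*\le1$. Lemma 6 with $M=A$ and $P=I-\Pi$ gives $\mathbb E\|A'\|_2\le c/r$. Therefore
$$\mathbb E\|A'\|_F^2\le\mathbb E\big(\|A'\|_2\|A'\|_*\big)\le c/r.$$

Put $G'=G(A')$. By (1), $\|G'\|_*\le1$, and the matrices in Steps 2 and 3 have block traces $G'\Omega$ and $U^\top G'$. Each has at most $r$ channels on one side. Each also has expected squared Frobenius norm at most $\mathbb E\|A'\|_F^2$. Applying Theorem 1 conditionally on the earlier randomness gives
$$\operatorname{rms}\|F-G'\Omega\|_2\le c/r,\qquad\operatorname{rms}\|F'-U^\top G'\|_2\le c/r.$$

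The error is $D_1-D_2$, where
$$D_1=U(F'-U^\top G'),\qquad D_2=(I-UU^\top)G'.$$
Since $(I-UU^\top)F=0$, Lemma 6 with $M=G'$, conditional on $\Omega_0$, gives
$$\|D_2\|_2\le5\|F-G'\Omega\|_2+\vartheta.$$
Thus $\operatorname{rms}\|D_i\|_2\le c/r$ for $i=1,2$.

The error has rank at most $C$, so its Schatten $p$-norm has rms at most $c\,C^{1/p}/r$. Moreover, $\operatorname{rank}D_1\le r$ and $\|D_2\|_*\le1$, so
$$\|D_1\|_{(p)}\le r^{1/p}\|D_1\|_2,\qquad\|D_2\|_{(p)}\le\|D_2\|_2^{1-1/p}\le r^{1/p}\big(\|D_2\|_2+1/r\big).$$
This gives the other bound, $c\,r^{1/p}/r$. ∎

### A.5 Lower bounds: Proofs of Proposition 1 and Theorem 4

Let $A$ have independent standard Gaussian entries on the first $k_1$ output channels, the first $k_2$ input channels and the first $d\le N$ pixels. All other entries are zero. We discard the zero rows and columns of $A$, and the corresponding rows and columns of $\widehat G$, which cannot increase the error. Then $\mathbb E\|A\|_F^2=k_1k_2d^2$, and $G$ has independent $\mathcal N(0,d)$ entries. Expectations below include $A$.

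Let $\mathcal F$ contain the algorithm's random seed and all responses. Let $\Pi_R$ and $\Pi_L$ project onto the spans of its right and left queries, restricted to the support. Their ranks sum to at most $q$. Put
$$A_\perp=(I-\Pi_L)A(I-\Pi_R).$$
Each query reveals the orthogonal projection of the Gaussian vector $A$ onto a subspace determined by the past. By induction, $A-A_\perp$ is $\mathcal F$-measurable, and given $\mathcal F$ the matrix $A_\perp$ has the law of $(I-\Pi_L)\Gamma(I-\Pi_R)$ for a fresh standard Gaussian $\Gamma$.

Let $\Delta=G(A_\perp)=G-\mathbb E[G\mid\mathcal F]$, and let $K_{mn}=e_me_n^\top\otimes I_d$. We have $\sum_{m,n}K_{mn}K_{mn}^\top=k_2I$ and $\sum_{m,n}K_{mn}^\top K_{mn}=k_1I$. Therefore

$$\begin{aligned}
\mathbb E\big[\|\Delta\|_F^2\mid\mathcal F\big]
&=\sum_{m,n}\|(I-\Pi_L)K_{mn}(I-\Pi_R)\|_F^2\\
&\ge\sum_{m,n}\big(d-\|\Pi_LK_{mn}\|_F^2-\|K_{mn}\Pi_R\|_F^2\big)\\
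&=k_1k_2d-k_2\operatorname{rank}\Pi_L-k_1\operatorname{rank}\Pi_R.
\end{aligned}\tag{12}$$

Every square-integrable estimator is $\mathcal F$-measurable and so satisfies
$$\mathbb E\langle G-\widehat G,\Delta\rangle=\mathbb E\|\Delta\|_F^2\le\mathbb E\|G-\widehat G\|_F^2. \tag{13}$$

*Proof of Proposition 1.* The upper bound is Lemma 3 with $P$ and $Q$ equal to identity matrices.

For the lower bound, take $k_1=1$, $k_2=C_{\rm in}$ and $d=\lceil2q/C_{\rm in}\rceil\le N$. Here $\Pi_L=0$, and the spectral and Frobenius norms of the error agree. Equations (12) and (13) give
$$\varepsilon^2C_{\rm in}d^2\ge C_{\rm in}d-q\ge C_{\rm in}d/2.$$
The claim follows from $d\le\max(1,4q/C_{\rm in})$.

This instance arises from a one-tap layer with batch size $d$, input $X=A^\top$ and residual $\delta Y=I_d$, padded with zeros. The residual is deterministic, so revealing it does not help the decoder. ∎

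*Proof of Theorem 4.* (a) Take $k_1=k_2=1$ and $d=2q$. Equations (12) and (13) give $4q^2\varepsilon^2\ge q$.

(b) If $q>C/2$, the claim follows from (a). Otherwise take $k_1=k_2=C$ and $d=1$, so that $G=A$. The matrix $\bar A=\mathbb E[A\mid\mathcal F]=A-A_\perp$ has rank at most $q$. By (12), $\mathbb E\|\bar A\|_F^2\le qC$, and hence $\operatorname{rms}\|\bar A\|_*\le q\sqrt C$. Unbiasedness gives
$$C^2=\mathbb E\langle\widehat G,A\rangle=\mathbb E\langle\widehat G,\bar A\rangle=\mathbb E\langle\widehat G-A,\bar A\rangle+\mathbb E\|\bar A\|_F^2\le\varepsilon C\cdot q\sqrt C+qC.$$
Thus $\varepsilon\ge\sqrt C/(2q)$, which together with (a) proves the claim.

(c) Take $k_1=k_2=k=\min(q,C)$ and $d=\lceil2q/k\rceil$, so that $2q\le kd\le3q$. By (12), $\mathbb E\|\Delta\|_F^2\ge k^2d/2$. Since $G$ is a $k\times k$ Gaussian matrix with entry variance $d$,
$$\operatorname{rms}\|\Delta\|_2\le2\operatorname{rms}\|G\|_2\le c\sqrt{kd}.$$
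The Schatten norm of $\Delta$ dual to $\|\cdot\|_{(p)}$ is at most $k^{1-1/p}\|\Delta\|_2$. Also, $\operatorname{rms}\|A\|_*\le(kd)^{3/2}$. Applying Hölder's inequality and Cauchy–Schwarz to the equality in (13) yields
$$k^2d/2\le\varepsilon(kd)^{3/2}\cdot c\,k^{1-1/p}\sqrt{kd}.$$
Since $kd\le3q$, it follows that $\varepsilon\ge c\,k^{1/p}/q$. ∎
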